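# Rising Inhibition and the Density of Greedy Pruning in $G_{n,p}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the model of Legenstein, Maass, Papadimitriou and Vempala, inhibition lets $K$ of $n$ cells fire, and a dense assembly forms by recruitment. We ask what forms if all cells fire at first and the cap is lowered to $K$ gradually. This leads to the Greedy algorithm, which repeatedly deletes a vertex of lowest degree.

Put $\sigma^2=p(1-p)$, and suppose that $\sigma^2K/\log K\to\infty$ and $n/K\to\infty$. We prove that Greedy leaves a subgraph of density $p+(4+o(1))\sigma/\sqrt K$ in the undirected $G_{n,p}$, and $p+(2+o(1))\sigma/\sqrt K$ in the directed $G_{n,p}$ pruned by in-degree, however fast $n$ grows. We find the limit law of its degrees in closed form. The same density is reached in $\lceil\varepsilon^{-1}\log(n/K)\rceil$ parallel rounds for any $\varepsilon\to0$, and no deletion rule that sees only degrees does asymptotically better. If instead $K/n\to\alpha\in(0,1)$, the constants are given by a universal curve. For fixed, unsaturated multiplicative plasticity and $\sigma^2K/\log n\to\infty$, the directed result describes the Hebbian dynamics with a slowly falling cap and no stimulus.

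**Keywords and phrases** Assemblies, densest subgraph, greedy peeling, random graphs, obstacle problem

## 1 Introduction

Can a random network produce a dense assembly by silencing its cells a few at a time? In the model of Legenstein, Maass, Papadimitriou and Vempala [14], inhibition is clamped: the $K$ cells with the largest input fire at each step. Suppose instead that inhibition starts low and rises slowly. The firing set then sheds its most weakly connected members, and each choice is made with up-to-date information. One might expect such patience to pay, and to pay more in a larger network.

With Hebbian plasticity, a silenced cell does not come back (Section 5). The process is therefore a parallel version of *Greedy*, which deletes a vertex of lowest degree until $K$ remain. Greedy appears in Section 7 of [14] as a rival to assembly creation. There it wins in experiments, but is set aside as too sequential, with its performance on $G_{n,p}$ left open.

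We determine that performance whenever $\sigma^2K/\log K\to\infty$ and $K/n\to\alpha<1$, where $\sigma^2=p(1-p)$. Call the excess of the density over $p$, in units of $\sigma/\sqrt K$, the *gain*. If $n/K\to\infty$, then **the gain of Greedy tends to 4 in the undirected graph and to 2 in the directed graph** (Theorem 2). The size of the network drops out: $n=K\log K$ and $n=2^{2^K}$ give the same limit. In contrast, the gain of the two-stage algorithm of [14] tends to infinity (Section 6). The experimental ranking of the two algorithms must therefore reverse.

Here is where the constants come from. With $m$ cells left, set $t=\log(n/m)$. The standardized input of a surviving cell moves like an Ornstein–Uhlenbeck process, while the population falls like $e^{-t}$. A killing barrier produces exactly this rate when it sits at the positive zero of the Hermite polynomial $x^2-1$. The survivors then have density proportional to $(x^2-1)e^{-x^2/2}$ on $x>1$, whose mean is 2. In an undirected graph each edge serves both endpoints, and the gain doubles.

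The proof has to control an unbounded number of scales between $n$ and $K$, in a graph conditioned on everything the algorithm has seen. We use a change of variables that turns degrees into near-martingales, a moment bound that is uniform over scales, and a contraction that erases the initial condition.

### Pruning and Earlier Work

In the worst case, Greedy has approximation ratio $O(n/K)$ [1]. On sparse random graphs, degree-based deletion has been followed down to the $k$-core [16, 12]; from that work we take the observation that the remaining graph is uniform given its degrees. Feige and Ron [10] use Greedy to find planted cliques of size $c\sqrt n$, for large $c$. Without a planted set, sharp results are known for the optimum [9], and algorithms that *add* vertices, or rows and columns, have been analyzed in [8, 4]. We know of no earlier determination of the density left by Greedy in our range.

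Several of our tools have precedents. The critical square-root boundary for Brownian motion is classical [5]. Obstacle problems like ours arise in inverse first passage [7] and in branching Brownian motion with selection [3]. Our description of the limit, which avoids mentioning a free boundary, follows Atar [2]. The resampling in the Appendix is the "curveball trade" [17, 6]. Liebenau and Wormald [15, Theorem 1.6] give much finer edge probabilities than we need, in a narrower range of degrees.

## 2 Our Model

- The graph $G$ is the directed $G_{n,p}$, in which case we put $\theta=1$, or the undirected $G_{n,p}$, in which case $\theta=2$. We write $a_{uv}=1$ if there is an edge from $v$ to $u$. In the directed case *degree* means in-degree, that is, recurrent input.
- The *density* of a set $S$ of $K$ vertices is $\sum_{u,v\in S}a_{uv}/(K(K-1))$. Its *gain* is $\Gamma=(\text{density}-p)\sqrt K/\sigma$.
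- A *degree rule* produces pools $[n]=S_n\supset\dots\supset S_K$ with $S_{m-1}=S_m\setminus\{v_m\}$. It chooses $v_m$ from the degrees $d_u(m)$ in $G[S_m]$, the degrees in all earlier pools, and randomness independent of $G$. We denote this information by $\mathcal F_m$.
- *Greedy* takes $v_m$ of lowest degree. *Batch*$(\varepsilon)$ works in rounds. From a pool of size $M$ it marks the $\lceil\varepsilon M\rceil$ vertices of lowest degree and deletes them, in an order fixed in advance, stopping at size $K$. It uses at most $\lceil\varepsilon^{-1}\log(n/K)\rceil$ rounds. Ties may be broken in any way permitted to a degree rule.

Given $\mathcal F_m$, the graph $G[S_m]$ is uniform among graphs with its degrees. Indeed, replacing it by another such graph changes neither the probability of $G$ nor anything the rule has seen.

**Scores.** Define $y_u=y_u(m)$, for $u\in S_m$, as the unique solution of
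$$d_u=\sum_{j\in S_m\setminus\{u\}}\big(p+y_u+(\theta-1)y_j\big).\tag{1}$$
Writing $\bar y$ for the average, this says $d_u-p(m-1)=(m-\theta)y_u+(\theta-1)m\bar y$. The *score* of $u$ is $X_u=\sqrt m\,y_u/\sigma$. Scores are ordered like degrees. The density of $S_m$ is $p+\theta\bar y$, so
$$\Gamma=\frac{\theta}{K}\sum_{u\in S_K}X_u(K).\tag{2}$$

Let $v=v_m$, and for $u\ne v$ put $\zeta_u=a_{uv}-p-y_u-(\theta-1)y_v$. In the undirected case, (1) at $v$ gives $\sum_{u\neq v}\zeta_u=0$. In both cases,
$$y_u(m-1)=y_u(m)-\frac{\zeta_u}{m-1-\theta}.\tag{3}$$
To check this, evaluate the right side of (1) on the smaller pool. With the old $y$ it equals $d_u-a_{uv}+\zeta_u$, and the correction (3) lowers it by exactly $\zeta_u$.

Logarithms are natural. The letter $C$ denotes absolute constants.

## 3 The Continuum System

We begin with the limiting dynamics. Think of $q(x,t)$ as the fraction of the pool with score above $x$, and of $\kappa(x,t)$ as the fraction of current deletions made above $x$. Let
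$$\mathcal Aq=\tfrac12q''+\tfrac12xq',\qquad \mathcal A^*\varphi=\tfrac12\varphi''-\tfrac12x\varphi'-\tfrac12\varphi .$$

A *profile* is a measurable function $q:\mathbb R\times[0,T]\to[0,1]$, continuous in $t$ with values in $L^1_{\rm loc}$, such that
$$\partial_tq=\mathcal Aq+q-\kappa\tag{4}$$
in distributions for some measurable $0\le\kappa\le1$, and
$$\int_0^T\!\!\int|q-1_{x<0}|\,(1+x^2)\,dx\,dt<\infty .$$
The profile is *greedy* if $\kappa(1-q)=0$ almost everywhere. This says that nothing is deleted above $x$ while something remains below $x$.

Define
$$Q(x)=\begin{cases}1,&x\le1,\\ x\,e^{(1-x^2)/2},&x\ge1.\end{cases}$$
This function is $C^1$, and $\mathcal AQ+Q=1_{x<1}$. So $Q$ is a stationary greedy profile. It is the tail function of a random variable $Y$ with density $(x^2-1)e^{(1-x^2)/2}$ on $x>1$, and $\mathsf EY=1+\int_1^\infty Q=2$.

▶ **Theorem 1.** *Let $q$ be a profile.*

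1. *If $\tilde q$ is a greedy profile and $q(\cdot,0)\le\tilde q(\cdot,0)$, then $q(\cdot,t)\le\tilde q(\cdot,t)$ a.e., for every $t$.*
2. *There is a fixed weight $\frac1{20}\le\varphi\le1+x^2$ such that $J_\pm(t)=\int(q(x,t)-Q(x))_\pm\,\varphi(x)\,dx$ satisfy $J_+(T)\le e^{-T/40}J_+(0)$. If $q$ is greedy, then also $J_-(T)\le e^{-T/40}J_-(0)$.*

**Proof.** We use the parabolic form of Kato's inequality [13]: if $z$ and $F=\partial_tz-\mathcal Az$ are bounded, then
$$\partial_tz_+-\mathcal Az_+\le F\,1_{z>0}$$
in distributions. (Mollify, apply the chain rule to smooth convex approximations of $z_+$, and pass to the limit. The commutator of the mollifier with $x\partial_x$ tends to zero in $L^1_{\rm loc}$.)

We test such inequalities against weights multiplied by a cutoff $\chi(x/r)$. For the weights below, derivatives of the cutoff contribute $O(1+x^2)1_{|x|\ge r}$. By the integrability condition, these terms vanish as $r\to\infty$.

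For part 1, take $z=q-\tilde q$. Where $z>0$ we have $\tilde q<1$, so $\tilde\kappa=0$. Hence $\partial_tz_+\le\mathcal Az_++z_+$. Testing against $e^{-t/2}$ gives $\int z_+(t)\le e^{t/2}\int z_+(0)=0$.

For part 2, take $z=q-Q$, so that $F=z-\kappa+1_{x<1}$. Where $z>0$ we must have $x>1$, and so $F\le z$. If $q$ is greedy, then where $z<0$ we have $\kappa=0$, and
$$-F=z_--1_{x<1}\le1_{x>1}z_-.$$
In both cases,
$$\partial_tz_\pm\le\mathcal Az_\pm+1_{x>1}z_\pm.\tag{5}$$

It remains to find $\varphi$ with $\mathcal A^*\varphi+1_{x>1}\varphi\le-\varphi/40$. On $x\ge1$ take $\varphi=x+x^2/20-1/10$. Then $\mathcal A^*\varphi+\varphi=-x^2/40\le-\varphi/40$, while $\varphi(1)=0.95$ and $\varphi'(1)=1.1$.

On $x\le1$ use
$$\omega(x)=e^{x^2/2}\int_{-\infty}^xe^{-s^2/2}\,ds .$$
This function is positive and increasing, and satisfies $\omega'=x\omega+1$ and $\mathcal A^*\omega=0$. Take $\varphi=a\omega+b$, with $a,b$ chosen to make $\varphi$ continuously differentiable at 1. Since $\omega(1)<4$,
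$$a\,\omega(1)=\frac{1.1\,\omega(1)}{\omega(1)+1}<0.88,\qquad\text{so } b>0.07 .$$
Thus $\mathcal A^*\varphi=-b/2\le-\varphi/40$ on $x<1$. Testing (5) against $e^{t/40}\varphi$ completes the proof. ◀

The next section constructs, for each $T$, a greedy profile $q_*$ that starts from the standard normal tail $\bar\Phi$. It is unique by part 1. Define
$$g(\alpha)=\int\big(q_*(x,\log(1/\alpha))-1_{x<0}\big)\,dx\quad(0<\alpha<1),\qquad g(0)=2 .$$
Since $\bar\Phi\le Q$, Theorem 1 gives $2-C\alpha^{1/40}\le g(\alpha)\le2$.

## 4 The Discrete System

We now return to the random graph. Limits are taken along any sequence of parameters with $K\to\infty$.

▶ **Theorem 2.** *Suppose that $\sigma^2K/\log K\to\infty$ and $K/n\to\alpha\in[0,1)$.*

1. *For Greedy, and for Batch$(\varepsilon)$ with any $\varepsilon\to0$, we have $\Gamma\to\theta g(\alpha)$ in probability. For $\alpha=0$ the limit is 2 in the directed graph and 4 in the undirected graph.*
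2. *For these rules and $\alpha=0$, the empirical law of $(d_u(K)-pK)/(\sigma\sqrt K)$ converges weakly, in probability, to the law of $Y$ in the directed graph and of $Y+2$ in the undirected graph.*
3. *For every degree rule and every $\eta>0$, $\Pr(\Gamma>\theta g(\alpha)+\eta)\to0$.*

Thus, in the undirected graph with $n/K\to\infty$, all but $o(K)$ of Greedy's survivors have degree at least $pK+(3-o(1))\sigma\sqrt K$.

We need three lemmas. Fix a large absolute constant $C_0$, and put
$$\delta=\sqrt{C_0\log K/(\sigma^2K)}\to0 .$$
For all $m\ge K$ we then have $\delta^2\sigma^2m\ge C_0\log m$. We assume throughout that $\delta$ is small. Call $S_m$ *regular* if $\max_u|y_u|\le\delta\sigma^2$, or equivalently $\max_u|X_u|\le\delta\sigma\sqrt m$. Let $B_m$ be the average of $|X_u|$ over $S_m$.

The first lemma, proved in the Appendix, describes one deletion.

▶ **Lemma 3.** *Let $S_m$ be regular, $m>K$, and $h_u=X_u(m-1)-X_u(m)$. Conditionally on $\mathcal F_m$, for distinct $u,j\in S_{m-1}$,*
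$$\mathsf Eh_u=-\frac{X_u}{2m}+O\Big(\frac{\delta(|X_u|+B_m)}m\Big),\qquad \mathsf Eh_u^2=\frac{1+O(\delta)}m,\qquad \mathsf Eh_uh_j=O\Big(\frac\delta m\Big).$$
*Moreover $\mathsf E(\sum_uh_u^2)^2=O(1)$, and always $|h_u|(1+|X_u|)=O(\delta)$. The implied constants are absolute.*

The second lemma shows that nothing accumulates over the scales. Let $R_m$ be the event that $S_n,\dots,S_m$ are all regular. Let $V_m$ be the average of $f(X_u)$ over $S_m$, where $f(x)=e^{x^2/8}$.

▶ **Lemma 4.** *For every degree rule, $\Pr(R_K)=1-O(1/K)$, and $\mathsf E[V_m1_{R_m}]\le C$ for $K\le m\le n$.*

**Proof.** At $m=n$, each $y_u$ is a linear form $\sum_ec_e(a_e-p)$ in independent edge indicators. In the undirected case $c_e=(1_{u\in e}-\frac1{n-1})/(n-2)$. In the directed case $c_e=1/(n-1)$ on the edges into $u$. In both cases $\max|c_e|$ and $\sum c_e^2$ are at most $3/(2n)$. Bernstein's inequality gives
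$$\Pr(|X_u|\ge x)\le2e^{-x^2/4}\qquad(0\le x\le\sigma\sqrt n).$$
Hence $\Pr(R_n^c)\le n^{-3}$ and $\mathsf E[V_n1_{R_n}]\le C$.

Now let $S_m$ be regular. Since $|h_u|(1+|X_u|)=O(\delta)$, the function $f''=(\frac14+\frac{x^2}{16})f$ changes by a factor $1+O(\delta)$ between $X_u$ and $X_u+h_u$. By Taylor's formula and Lemma 3,
$$\mathsf E[f(X_u+h_u)\mid\mathcal F_m]\le f(X_u)\Big(1+\frac{\frac14-(\frac3{32}-C\delta)X_u^2+C\delta|X_u|B_m}{m}\Big).$$
The right side is nonnegative also for $u=v_m$, so we may sum it over all of $S_m$.

Both $|x|$ and $|x|f(x)$ increase with $|x|$. Chebyshev's sum inequality therefore gives $B_m\sum|X_u|f(X_u)\le\sum X_u^2f(X_u)$. Also $f(x)(\frac14-\frac{x^2}{16})\le C-2f(x)$. So
$$(m-1)\,\mathsf E[V_{m-1}\mid\mathcal F_m]\le mV_m+\frac1m\sum_uf(X_u)\Big(\frac14-\frac{X_u^2}{16}\Big)\le(m-2)V_m+C.$$
By induction, $\mathsf E[V_m1_{R_{m+1}}]\le C$ for all $K\le m<n$.

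If $S_m$ is not regular, then $mV_m\ge e^{\delta^2\sigma^2m/8}\ge m^{C_0/8}$. Markov's inequality gives $\Pr(R_{m+1}\setminus R_m)\le m^{-3}$. Summing over $m\ge K$ finishes the proof. ◀

For the third lemma, fix $T>0$ and take $m_0\le n$ with $m_0/K\to e^T$. For $0\le t\le T$ set
$$m(t)=\big\lceil K(m_0/K)^{1-t/T}\big\rceil .$$
Let $q_K(x,t)$ be the fraction of $S_{m(t)}$ with score above $x$. Let $\kappa_K(x,t)$ indicate that $v_{m(t)}$ has score above $x$.

▶ **Lemma 5.** *For every degree rule and every $\psi\in C_c^\infty(\mathbb R)$,*
$$\sup_{t\le T}\Big|\int\big(q_K(x,t)-q_K(x,0)\big)\psi\,dx-\int_0^t\!\!\int\big(q_K(\mathcal A^*\psi+\psi)-\kappa_K\psi\big)\,dx\,ds\Big|\to0\tag{6}$$
*in probability. For Greedy, and for Batch$(\varepsilon)$ with $\varepsilon\to0$, also*
$$\int_0^T\!\!\int\frac{\kappa_K(1-q_K)}{1+x^2}\,dx\,dt\to0\quad\text{in probability.}\tag{7}$$

**Proof.** Constants here may depend on $\psi$ and $T$. Let $H(x)=\int_{-\infty}^x\psi$, and write $\langle\cdot\rangle_m$ for an average over the scores of $S_m$. With $v=v_m$,
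$$\langle H\rangle_{m-1}-\langle H\rangle_m=\frac{Z_m+\langle H\rangle_m-H(X_v)}{m-1},\qquad Z_m=\sum_{u\ne v}\big(H(X_u+h_u)-H(X_u)\big).$$
On $R_m$, Taylor's formula and Lemma 3 give
$$\mathsf E[Z_m\mid\mathcal F_m]=\big\langle\tfrac12H''-\tfrac12xH'\big\rangle_m+O(\delta(1+B_m)),\qquad\mathsf E[Z_m^2\mid\mathcal F_m]=O(\delta m).$$

Sum over $K<m\le m_0$, stopping at the first irregular pool. The martingale part has variance $O(\delta\sum1/m)=O(\delta)$, so it is uniformly small by Doob's inequality. The errors in the drift have total expected absolute value $O(\delta)$, by Lemma 4. Step $m$ occupies a time interval of length $(1+o(1))/(m-1)$. Finally,
$$\langle H\rangle_m=\int q_K\psi,\qquad H(X_v)=\int\kappa_K\psi,\qquad\big\langle\tfrac12H''-\tfrac12xH'\big\rangle_m=\int q_K\,\mathcal A^*\psi .$$
This proves (6).

For (7), take $H=\arctan$. At step $m$, the inner integral is the average over $u\in S_m$ of $(H(X_v)-H(X_u))_+$. For Greedy it is zero.

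For Batch, let the current round have begun at size $M$, so that $M-m\le\varepsilon M$. Marked vertices contribute $O(\varepsilon+1/K)$ to the average. An unmarked $u$ had $X_u(M)\ge X_v(M)$. It therefore contributes at most $\Delta_u+\Delta_v$, where
$$\Delta_i=\big|H(X_i(m))-H(X_i(M))\big| .$$
Both $v$ and the unmarked set are determined by $\mathcal F_M$. At a regular step $l$, the increment of $H(X_i)$ has conditional mean $O((1+B_l)/l)$ and conditional second moment $O(1/l)$. By Lemma 4, $\mathsf E[\Delta_i1_{R_K}]=O(\sqrt\varepsilon)$ for each of these vertices. This proves (7). ◀

**Proof (of Theorem 2).** If $\alpha>0$, take $m_0=n$ and $T=\log(1/\alpha)$. Then $q_K(\cdot,0)\to\bar\Phi$ in probability. Indeed, $\sigma^2n\to\infty$, so any two initial scores are asymptotically independent standard normals, and Chebyshev's inequality applies. If $\alpha=0$, take $m_0=\lceil e^TK\rceil$, with $T$ to be chosen.

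*Passing to the limit.* Let $E_\Lambda$ be the event that $R_K$ holds and that
$$V_{m_0},\qquad V_K,\qquad\frac1T\int_0^TV_{m(t)}\,dt$$
are all at most $\Lambda$. By Lemma 4, $\Pr(E_\Lambda)\ge1-C/\Lambda-o(1)$, where $C$ does not depend on $T$.

Consider any subevents of $E_\Lambda$ whose probabilities are bounded away from zero. By a diagonal argument, we can choose outcomes in them, along a subsequence, such that (6) holds deterministically for a countable dense set of $\psi$. We can require the same of (7) and of the initial convergence, whenever they apply.

By (6), the functions $t\mapsto\int q_K\psi$ are asymptotically equi-Lipschitz. Each $q_K$ is monotone in $x$. So, along a further subsequence, $q_K(\cdot,t)\to q(\cdot,t)$ in $L^1_{\rm loc}$ for every $t$, with $q$ continuous in $t$. We may also assume that $\kappa_K\to\kappa$ weak-* in $L^\infty$. Then (4) holds. Because $q_K$ converges strongly, (7) implies $\kappa(1-q)=0$.

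Markov's inequality gives
$$|q_K(x,t)-1_{x<0}|\le V_{m(t)}\,e^{-x^2/8}.$$
By Fatou's lemma, $q$ satisfies the integrability condition, so it is a profile. The same bound shows that $J_\pm(0)\le C\Lambda$ and that $\int|q_K(x,T)-q(x,T)|\,dx\to0$. Applied to Greedy with $m_0=n$, this construction yields the profile $q_*$.

*Identifying the limit.* Let $q_\infty=q_*(\cdot,T)$ if $\alpha>0$, and $q_\infty=Q$ if $\alpha=0$. The final tail function $q_K(\cdot,T)$ does not depend on the choice of window. We claim that
$$\int\big(q_K(x,T)-q_\infty(x)\big)_+\,dx\to0$$
in probability for every degree rule, and that the same holds for the negative part under Greedy and Batch.

Otherwise, along a subsequence, one of these integrals exceeds some $\eta>0$ with probability at least $\eta$. Choose $\Lambda$ so that $\Pr(E_\Lambda)\ge1-\eta/2$ eventually. The construction above gives a profile $q$ with
$$\int\big(q(x,T)-q_\infty(x)\big)_\pm\,dx\ge\eta,$$
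and $q$ is greedy if the sign is negative.

If $\alpha>0$, then $q$ and $q_*$ have the same initial condition, and this contradicts Theorem 1(1). If $\alpha=0$, Theorem 1(2) bounds the integral by $C\Lambda e^{-T/40}$. Since $\Lambda$ does not depend on $T$, a large $T$ gives a contradiction. This proves the claim.

By (2), $\Gamma=\theta\int(q_K(x,T)-1_{x<0})\,dx$, so parts 1 and 3 follow. For part 2, the empirical law of the scores tends to that of $Y$, and their average $\bar X$ tends to 2. By (1),
$$\frac{d_u(K)-pK}{\sigma\sqrt K}=\Big(1-\frac\theta K\Big)X_u+(\theta-1)\bar X+o(1),$$
which gives the stated laws. ◀

## 5 Rising Inhibition

We can now answer the opening question in the directed model of [14].

All $n$ memory cells fire at time 0. A stimulus of $L\ge0$ sensory cells fires at every time, and each possible synapse from it is present independently with probability $p$. At time $t\ge1$, the $K_t$ memory cells with the largest weighted input fire, with ties broken by index. The deterministic schedule $n=K_0\ge K_1\ge\cdots$ is eventually equal to $K$.

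Weights start at 1. A weight is multiplied by $1+\beta$ whenever its presynaptic and postsynaptic cells fire at consecutive times, in that order. There is no ceiling.

▶ **Theorem 6.** *Fix $\beta>0$, and suppose that $\sigma^2K/\log n\to\infty$ and $K/n\to\alpha\in[0,1)$. With high probability the firing sets are nested, and so they end in a fixed assembly of $K$ cells.*

1. *For every schedule and every $L$, the gain of the assembly is at most $g(\alpha)+o(1)\le2+o(1)$ with high probability.*
2. *If $L=0$ and $K_{t+1}=\max(K,\,K_t-\lceil\varepsilon K_t\rceil)$ with $\varepsilon\to0$, then the gain tends to $g(\alpha)$ in probability.*

**Proof.** Define $A_0=[n]$. Let $c_j(t)$ count the synapses into $j$ from $A_t$ and from the stimulus. Let $A_{t+1}$ consist of the $K_{t+1}$ members of $A_t$ with the largest $c_j(t)$. The stimulus synapses are independent of $G$, so this is a degree rule. In case 2 it is Batch$(\varepsilon)$. By Theorem 2, it suffices to show that the $A_t$ are the true firing sets.

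We claim that with high probability, uniformly in $t$,
$$c_j(t)\ge(1-o(1))\,p(K_t+L)\quad(j\in A_t),\qquad c_j(t)\le(1+o(1))\,p(K_t+L)\quad(j\notin A_t).$$
Since $pK/\log n\to\infty$, Chernoff's bound shows that every cell has $pL+o(p(K+L))$ stimulus synapses. Together with the event $R_K$, this gives the first inequality.

For the second, let $j$ be deleted from a regular pool $S_m$. Given $\mathcal F_m$, its in-neighbours in $S_m\setminus\{j\}$ form a uniform subset of relative size at most $(1+\delta)p$. This subset is independent of the rest of the run. Its intersection with any later pool is therefore hypergeometric. Chernoff's bound holds for such variables [11], and a union bound over at most $n^2$ pairs of a cell and a pool proves the claim.

Suppose inductively that $A_0,\dots,A_t$ have fired. Every cell of $A_t$ or of the stimulus has fired at all times so far. Its synapses into $A_t$ have weight exactly $(1+\beta)^t$, and its other synapses have weight at most $(1+\beta)^{t-1}$. By the claim, each member of $A_t$ receives more input than each outsider. The members are ranked by $c_j(t)$. Hence $A_{t+1}$ fires next. ◀

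## 6 The Densest K-Subgraph Problem

The two-stage algorithm of [14] picks $\lambda K$ vertices at random. It then recruits the $(1-\lambda)K$ other vertices that receive the most edges from them.

For fixed $\lambda\in(0,1)$, its gain tends to infinity in probability whenever $\sigma^2K\to\infty$ and $n/K\to\infty$. To see this, fix $x>0$. The candidates have independent binomial inputs, and a positive fraction of them lie $x$ standard deviations above the mean. So all recruits do, with high probability. These edges contribute at least $\theta(1-\lambda)\sqrt\lambda\,x-o(1)$ to the gain. The remaining edges are independent of the selection and contribute $o(1)$.

By Theorem 2, recruitment therefore beats every degree rule by an unbounded factor when $\sigma^2K/\log K\to\infty$ and $n/K\to\infty$. The optimum is also unbounded: for the undirected $G_{n,1/2}$ and $K=n^a$ with $0<a<1$, its gain is $(2+o(1))\sqrt{\log(n/K)}$ [9].

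A rough calculation, which we offer only as a heuristic, suggests why experiments favour Greedy. Taking $x\approx\sqrt{2\log(n/K)}$ and $\lambda=1/3$ gives recruitment a gain of about $\theta\sqrt{(8/27)\log(n/K)}$. This reaches Greedy's limit $2\theta$ only at $n/K\approx e^{13.5}\approx7\cdot10^5$.

## 7 Discussion and Further Research

Under the hypotheses of Theorem 6, slowly rising inhibition with no stimulus does produce an assembly denser than a random set. But its gain saturates at 2, and no schedule or stimulus raises that limit. To profit without bound from a larger supply of cells, the dynamics must admit cells that are not currently firing, as the recruitment step of [14] does.

Several questions remain.

- We expect Theorem 2 to hold whenever $\sigma^2K\to\infty$. Our proof needs the extra logarithm to control all degrees at once.
- We have no closed form for $g(\alpha)$ when $\alpha>0$. Translates of $Q$ relax at rate $e^{-t/2}$, which suggests that $2-g(\alpha)$ has order $\sqrt\alpha$.
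- The reciprocity bias discussed in [14] interpolates between our two graphs. If $a_{uv}$ and $a_{vu}$ have correlation $\rho$, we conjecture that Greedy has limiting gain $2(1+\rho)$ as $n/K\to\infty$. Theorem 2 gives the cases $\rho=0$ and $\rho=1$.

## References

1. Y. Asahiro, K. Iwama, H. Tamaki, and T. Tokuyama. Greedily finding a dense subgraph. *J. Algorithms*, 34, 2000.
2. R. Atar. A weak formulation of free boundary problems and its application to hydrodynamic limits of particle systems with selection. arXiv:2011.07535.
3. J. Berestycki, É. Brunet, and S. Penington. Global existence for a free boundary problem of Fisher–KPP type. *Nonlinearity*, 32, 2019.
4. S. Bhamidi, D. Gamarnik, and S. Gong. Finding a dense submatrix of a random matrix. Sharp bounds for online algorithms. arXiv:2507.19259.
5. L. Breiman. First exit times from a square root boundary. *Proc. Fifth Berkeley Symposium*, 1967.
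6. C. J. Carstens, A. Berger, and G. Strona. A unifying framework for fast randomization of ecological networks with fixed (node) degrees. *MethodsX*, 5, 2018.
7. X. Chen, L. Cheng, J. Chadam, and D. Saunders. Existence and uniqueness of solutions to the inverse boundary crossing problem for diffusions. *Ann. Appl. Probab.*, 21, 2011.
8. A. Das Sarma, A. Deshpande, and R. Kannan. Finding dense subgraphs in G(n,1/2). arXiv:0807.5111.
9. H. El Cheairi and D. Gamarnik. Densest subgraphs of a dense Erdős–Rényi graph. Asymptotics, landscape and universality. arXiv:2212.03925.
10. U. Feige and D. Ron. Finding hidden cliques in linear time. *AofA*, 189–204, 2010.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
12. S. Janson and M. Luczak. A simple solution to the k-core problem. *Random Structures & Algorithms*, 30, 2007.
13. T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 13, 1972.
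14. R. Legenstein, W. Maass, C. H. Papadimitriou, and S. S. Vempala. Long term memory and the densest K-subgraph problem. *ITCS*, article 57, 2018.
15. A. Liebenau and N. Wormald. Asymptotic enumeration of graphs by degree sequence, and the degree sequence of a random graph. arXiv:1702.08373.
16. B. Pittel, J. Spencer, and N. Wormald. Sudden emergence of a giant k-core in a random graph. *J. Combin. Theory Ser. B*, 67, 1996.
17. N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. *Psychometrika*, 73, 2008.

## 8 Appendix

**Proof of Lemma 3.** All probabilities are conditional on $\mathcal F_m$. Recall that $1/m\le1/(\sigma^2m)\le\delta^2$. By (3),
$$h_u=-\big(1+O(1/m)\big)\frac{X_u}{2m}-\big(1+O(1/m)\big)\frac{\zeta_u}{\sigma\sqrt m},$$
where the two coefficients depend only on $m$ and $\theta$. Regularity gives $|X_u|\le\delta\sigma\sqrt m$ and $|\zeta_u|\le2$. This proves the deterministic bound.

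Since $|X_u|/m\le\delta/\sqrt m$, the other assertions follow from these four estimates, in which $\overline{|y|}$ is the average of $|y_j|$ over the pool:
$$\begin{aligned}
\mathsf E\zeta_u&=O\big(\delta(|y_u|+\overline{|y|})\big), &\qquad \mathsf E\zeta_u^2&=(1+O(\delta))\sigma^2,\\
\mathsf E\zeta_u\zeta_j&=O(\delta\sigma^2), & \mathsf E\Big(\sum_u\zeta_u^2\Big)^2&=O(\sigma^4m^2).
\end{aligned}\tag{8}$$

In the directed case, the in-neighbourhoods are independent uniform sets of the given sizes. So the $\zeta_u$ are independent centred Bernoulli variables with parameters $p+y_u$, and (8) is immediate.

Now let the graph be undirected. Regularity gives $|d_u-p(m-1)|\le2\delta\sigma^2m$. For distinct $i,j$, let $I_{ij}$ be the set of other vertices adjacent to exactly one of them, and put $N_{ij}=|I_{ij}|$. Counting either edges or non-edges, and using $\min(p,1-p)\le2\sigma^2$, gives $N_{ij}\le5\sigma^2m$.

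To *trade at $i,j$*, condition on $I_{ij}$ and on all pairs except those joining $\{i,j\}$ to $I_{ij}$. The signs $a_{ix}-a_{jx}$, for $x\in I_{ij}$, are then uniform among sign vectors with sum $d_i-d_j$. This is because every such vector gives a graph with the same degrees.

*Step 1: the $N_{ij}$ are concentrated.* For a third vertex $l$,
$$N_{il}-N_{jl}=\sum_{x\in I_{ij}\setminus\{l\}}(a_{ix}-a_{jx})(1-2a_{lx})+O(1).$$
Trade at $i,j$. The coefficients $1-2a_{lx}$ are fixed. The conditional mean of the sum has absolute value at most $|d_i-d_j|\le4\delta\sigma^2m$. By Hoeffding's inequality for sampling without replacement [11], the sum deviates from its mean by more than $\delta\sigma^2m$ with probability at most $2e^{-\delta^2\sigma^2m/40}$.

Take a union bound over triples. For $C_0$ large, with probability at least $1-m^{-5}$ all the $N_{ij}$ lie within $O(\delta\sigma^2m)$ of one another. Their average is
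$$\frac{2}{m(m-1)}\sum_xd_x(m-1-d_x)=(1+O(\delta))\,2\sigma^2m .$$
Hence, with probability at least $1-m^{-5}$,
$$N_{ij}=(1+O(\delta))\,2\sigma^2m\quad\text{for all }i\ne j.\tag{9}$$

*Step 2: the chance that a given vertex distinguishes $i$ from $j$.* Fix $i,j\neq v$, and write $\xi_x=a_{ix}-a_{jx}$. For $x\notin\{i,j,v\}$, trade at $v,x$. Then $\xi_v^2$ and $\xi_x^2$ depend on at most two signs, those at $i$ and $j$. Reversing these signs interchanges $\xi_v^2$ and $\xi_x^2$.

When $N_{vx}\ge\sigma^2m$, the proportion of positive signs is $\frac12+O(\delta)$. Each pattern of $r\le2$ signs then has probability $2^{-r}(1+O(\delta))$. Therefore
$$\mathsf E\xi_v^2=(1+O(\delta))\,\mathsf E\xi_x^2+O(m^{-5}).$$
Average over $x\notin\{i,j\}$, and use $\sum_x\xi_x^2=N_{ij}$ together with (9). This gives
$$\mathsf E\xi_v^2=(1+O(\delta))\,2\sigma^2.\tag{10}$$

*Step 3: the moments.* Trade at $i,j$, with the convention $0/0=0$. By (9) and (10),
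$$\mathsf E\xi_v=(d_i-d_j)\,\mathsf E\big[\xi_v^2/N_{ij}\big]=(1+O(\delta))\frac{d_i-d_j}{m}=(1+O(\delta))(y_i-y_j).$$
Since $\zeta_i-\zeta_j=\xi_v-(y_i-y_j)$, we get $\mathsf E(\zeta_i-\zeta_j)=O(\delta|y_i-y_j|)$. Averaging over $j\ne v$ and using $\sum_j\zeta_j=0$ proves the first estimate in (8).

In particular $\Pr(a_{iv}=1)=p+O(\delta\sigma^2)$, which gives the second estimate. By (10), $\mathsf E(\zeta_i-\zeta_j)^2=(1+O(\delta))\,2\sigma^2$. Expanding the square gives the third. Finally,
$$\sum_{u\ne v}(a_{uv}-p)^2=\sigma^2(m-1)+(1-2p)\big(d_v-p(m-1)\big)=O(\sigma^2m).$$
Thus $\sum_u\zeta_u^2=O(\sigma^2m)$ always, which gives the fourth. ◀
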